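# A Sharp Tail Threshold for Order Determination of Markov Decision Processes from Frequency-Wise Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Zhu and Zhu (2024) estimate the order of a stationary, geometrically ergodic Markov decision process, given an upper bound $K$. They assume that its conditional characteristic functions can be learned with mean squared error $o_p(1/\log n)$ at each fixed frequency. We show that the tails of the state decide whether this assumption suffices. Suppose that actions are bounded and that the scalar state has a positive smooth density $f$ with bounded derivatives, eventually monotone tails and a moment of some positive order. Then the assumption guarantees the existence of a consistent estimator if and only if $\int(1+x^2)^{-1}\log f(x)\,dx=-\infty$. When the integral diverges, one random frequency is enough. When it converges, as for every Student $t$ law, the best asymptotic success probability that can be guaranteed is $1/K$, that of a blind guess. This holds even if all the conditional characteristic functions are smooth and are learned, frequency by frequency, at rate $n^{-1+\delta}$. In particular, the consistency theorem of Ye, Zhu and Zhu needs an additional hypothesis, whichever estimator is used.

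**Keywords:** Markov decision process, order estimation, conditional characteristic function, Krein's condition, lower bound.

## 1 Introduction

A reinforcement learning method has to decide how much history to keep. If the environment is a Markov decision process (MDP) of order $k_0$, the last $k_0$ state–action pairs suffice to predict the next state. It is therefore useful to know when $k_0$ can be recovered from data.

On finite and countable state spaces, the order of a Markov chain can be estimated consistently (Csiszár and Shields, 2000; Morvai and Weiss, 2005). For continuous states, Chen and Hong (2012), Shi et al. (2020) and Zhou et al. (2023) test a given order through conditional characteristic functions (CCFs). Ye, Zhu and Zhu (2024) replace repeated testing by a ridge-ratio criterion and state that the resulting estimator is consistent. Their hypothesis on the CCF estimates is mild. It asks for a logarithmic rate at each frequency separately, and they place no restriction on the law of the state.

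Hardness results for conditional independence suggest that some such hypothesis is needed. Shah and Peters (2020) rule out uniformly valid tests with nontrivial power. Boeken et al. (2026) rule out consistent finite-precision tests. The closest result to ours is that of Sutherland (2026), who rules out pointwise consistent tests from independent samples, even for continuous densities on a bounded box. Consistent tests do exist under regularity conditions on the whole conditional law (Neykov et al., 2021; Boeken et al., 2026). These results leave open the case in which every individual CCF is smooth and learnable.

We show that in this case the answer depends on the tails. If each coordinate satisfies a one-sided tail condition of Beurling, a ridge-ratio estimator with a single random frequency is consistent (Theorem 2). If the state has a regular density with finite logarithmic integral, there are processes of orders $1,\dots,K$ with that density on which no estimator improves on guessing (Theorem 3). One fixed learner estimates their CCFs at a nearly parametric rate at each frequency. The two conditions are complementary for regular densities with a fractional moment, and for classes defined by a monotone tail bound (Theorem 5).

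The lower bound has two ingredients. First, a dependence of long range is imitated by a first-order chain that relays it through the fine structure of the intermediate states. This extends the hiding device of Shah and Peters (2020). Second, the relays are built from functions whose Fourier transforms vanish on longer and longer intervals, so that each frequency is appreciably affected by only finitely many relays. Heavy tails make such functions available, through the classical outer-function argument associated with Krein (1945). We finish with a category argument of the kind used by Dembo and Peres (1994), Boeken et al. (2026) and Sutherland (2026), applied once for each order. The use of a random frequency follows Bierens (1990) and Chwialkowski et al. (2015), who rely on analyticity.

Section 2 sets up the problem and Section 3 states the results. Section 4 gives examples and Section 5 concludes. All proofs are in Appendix A.

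## 2 The Order and Its Characteristic Functions

### 2.1 The Markov Assumption

Let $S_t\in\mathbb R^p$ be the state and $A_t\in\mathbb R$ the action. Put $X_t=(S_t^\top,A_t)^\top$ and $X_a^b=(X_a,\dots,X_b)$. Rewards play no role, and they are zero in our examples.

Fix integers $K\ge2$ and $Q\ge0$. We observe $N$ independent trajectories of length $T$, where $N$ is even and $T\ge K+Q+2$. Limits are taken along an arbitrary fixed sequence of pairs $(N,T)$ on which $n=NT$ increases to infinity. We keep the labels of Ye et al. (2024).

- **(A1)** For some $k_0\in\{1,\dots,K\}$, the law of $S_{t+1}$ given $X_1^t$ depends only on $X_{t-k_0+1}^t$. We take $k_0$ to be the least such integer and call it the order.
- **(A2)** This conditional law does not depend on $t$.
- **(A3)** $\{X_t\}$ is strictly stationary.
- **(A4)** $\{X_t\}$ is geometrically ergodic, and hence exponentially $\beta$-mixing.

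A process with these properties is called *admissible*. An *estimator* $\hat k$ is any sequence of measurable, possibly randomized, functions of the data. It is *consistent* at a process if $\Pr(\hat k=k_0)\to1$.

### 2.2 Learning at Each Frequency

For $m\ge1$ and a frequency $\omega=(\mu,\nu)\in\mathbb R^p\times\mathbb R^{p+1}$, define the CCF
$$
g_m(z;\mu,\nu)=\mathrm E\big[\exp(i\mu^\top S_{m+1}+i\nu^\top X_0)\,\big|\,X_1^m=z\big].
$$
Taking $\nu=0$ or $\mu=0$ gives the forward or the backward CCF. With $m=k+q$, the discrepancy of Ye et al. (2024) is
$$
\Gamma^{(k,q)}(\omega)=\mathrm E\big|g_m(X_1^m;\mu,\nu)-g_k(X_{q+1}^m;\mu,0)\,g_m(X_1^m;0,\nu)\big|^2 .
$$
Their Assumption **(A5)** requires that, for each $k<k_0$, some $\Gamma^{(k,q)}$ be positive on a set of positive measure. The following form of their Theorem 1 shows that this is automatic for the least order.

**Lemma 1.** *For an admissible process, $\Gamma^{(k,q)}\equiv0$ whenever $k\ge k_0$. If $1\le k<k_0$, then $\Gamma^{(k,k_0-1-k)}$ is continuous and not identically zero.*

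A *learner* uses half of the trajectories to produce estimates $\hat g_m(z;\omega)$ for $m\le K+Q$, jointly measurable in the data, $z$ and $\omega$. We may assume $|\hat g_m|\le1$, because projection onto the unit disc cannot increase the error. Let $P_m$ be the law of $X_1^m$, and put
$$
e_n(\omega)=\max_{m\le K+Q}\int|\hat g_m(z;\omega)-g_m(z;\omega)|^2\,P_m(dz).
$$
The last assumption of Ye et al. (2024) is the following.

- **(A6)** For every fixed $\omega$, $e_n(\omega)=o_p(1/\log n)$.

We call a class of admissible processes *determinable under (A6)* if, for every learner, some estimator is consistent at all members of the class at which that learner satisfies (A6).

## 3 A Tail Threshold for Order Determination

We begin with light tails. The convention $\log(1/0)=\infty$ applies.

- **(B)** Every coordinate $V$ of $X_t$ satisfies, for at least one choice of sign,
$$
\int_1^\infty\frac1{r^2}\log\frac1{\Pr(\pm V>r)}\,dr=\infty .
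$$

Let $\Gamma_n^{(k)}(\omega)$ be the average of
$$
|\hat g_k(Z;\mu,\nu)-\hat g_k(Z;\mu,0)\,\hat g_k(Z;0,\nu)|^2
$$
over all windows $Z$ of length $k$ in the trajectories not used by the learner. Put $\Gamma_n^{(0)}=1$ and $c_n=1/\log n$. Draw one standard normal frequency $\omega$, independently of the data, and set
$$
\hat k_\star=\max\Big\{1\le k\le K:\ \frac{\Gamma_n^{(k)}(\omega)+c_n}{\Gamma_n^{(k-1)}(\omega)+c_n}\le\frac12\Big\},\tag{1}
$$
with $\hat k_\star=1$ if the set is empty. This is the ridge-ratio rule of Ye et al. (2024), with one frequency, no extra lags and a deterministic ridge.

**Theorem 2.** *For every learner, $\hat k_\star$ is consistent at every admissible process that satisfies (A6) and (B).*

For the lower bound, call a probability density $f$ on $\mathbb R$ *regular* if it is positive and infinitely differentiable, if $f$ and each of its derivatives are bounded, and if $f$ is monotone on $(-\infty,-r_0]$ and on $[r_0,\infty)$ for some $r_0$. Krein's condition is
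$$
\int_{-\infty}^\infty\frac{\log f(x)}{1+x^2}\,dx>-\infty.\tag{2}
$$

**Theorem 3.** *Let $f$ be regular and satisfy (2), and let $0<\varepsilon<1$. There are nonempty classes $\mathcal P_1,\dots,\mathcal P_K$ of processes with $p=1$, $A_t\equiv0$ and stationary state density $f$, with the following properties.*

1. *Each member of $\mathcal P_k$ is admissible and has order $k$. Its transition density is continuous and lies between $(1-\varepsilon)f$ and $(1+\varepsilon)f$.*
2. *For each member and each $m$, the function $z\mapsto g_m(z;\omega)$ is infinitely differentiable. Each derivative is bounded, uniformly over $\omega$ in any bounded set.*
3. *For each $\delta\in(0,1)$ there is a learner, depending only on $f$ and $\delta$, such that $e_n(\omega)=O_p(n^{-1+\delta})$ for each member and each fixed $\omega$.*
4. *Every estimator satisfies*
$$
\sum_{k=1}^K\ \inf_{P\in\mathcal P_k}\ \liminf_{n\to\infty}P(\hat k=k)\le1.\tag{3}
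$$

As in (A6), the constants in parts 2 and 3 may depend on the process. In (3), the process is fixed before $n$ grows, and the estimator may know $f$, the classes and the learner. Drawing $\hat k$ from any distribution on $\{1,\dots,K\}$, without looking at the data, gives equality. Hence
$$
\sup_{\hat k}\ \inf_{P\in\mathcal P_1\cup\dots\cup\mathcal P_K}\ \liminf_{n\to\infty}P(\hat k=k_0)=\frac1K .
$$

**Remark 4.** The consistency theorem of Ye et al. (2024, Theorem 4) does not hold as stated. Take $K\ge3$ and $Q\ge K-2$. The processes in $\mathcal P_2\cup\mathcal P_3$ satisfy (A1)–(A6) with the learner of part 3. By Lemma 1, their signals $R^{(k)}=\max_{q\le Q}\sup_\omega\Gamma^{(k,q)}(\omega)$ are positive constants for $k<k_0$. The ridge $1/\log n$ therefore meets the conditions of that theorem. Yet (3) shows that no estimator is consistent at all these processes.

The next theorem matches the two tail conditions. Statement (c) does not involve a learner.

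**Theorem 5.**

1. *Let $f$ be regular, with $\int|x|^af(x)\,dx<\infty$ for some $a>0$. Let $\mathcal C_f$ be the class of admissible processes with $p=1$, bounded actions and state density $f$. The following are equivalent.*

   *(a) Condition (2) fails.*

   *(b) $\mathcal C_f$ is determinable under (A6).*

   *(c) Some estimator is consistent at every member of $\mathcal C_f$ for which $g_m(\cdot\,;\omega)$ is Lipschitz for each fixed $m$ and $\omega$.*

2. *Let $p\ge1$, and let $w:[0,\infty)\to[0,\infty)$ be nondecreasing. The class of admissible processes with $\Pr(|X_t|>r)=O(e^{-w(r)})$ is determinable under (A6) if and only if $\int_1^\infty w(r)r^{-2}\,dr=\infty$.*

**Remark 6.** One can avoid tail conditions by controlling the error across frequencies. Let $\gamma$ be the standard normal law, and assume
$$
\int\{e_n(\mu,\nu)+e_n(\mu,0)+e_n(0,\nu)\}\,d\gamma=o_p(1/\log n).
$$
Then rule (1), with $\int\Gamma_n^{(k)}d\gamma$ in place of $\Gamma_n^{(k)}(\omega)$, is consistent without (B); see Appendix A.2. Shi et al. (2020) impose their rate on a maximum over the sampled frequencies, and Theorem 3 does not contradict their results.

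## 4 Examples

The following densities satisfy the hypotheses of part 1 of Theorem 5. We write $\langle x\rangle=(1+x^2)^{1/2}$.

| State density | Determinable under (A6) |
|---|---|
| Normal or logistic | Yes |
| Student $t$, any degrees of freedom | No |
| Proportional to $\exp(-\langle x\rangle^\alpha)$, $\alpha>0$ | Exactly when $\alpha\ge1$ |
| Proportional to $\exp\{-\langle x\rangle/\log^\beta(e+\langle x\rangle)\}$, $\beta>0$ | Exactly when $\beta\le1$ |

The third row shows that finiteness of all moments is not sufficient. The fourth shows that an exponential moment is not necessary, so arguments based on analyticity do not reach the threshold.

Replacing $S_t$ by $\arctan S_t$ preserves the order and makes the state bounded, but it changes the CCFs. Theorems 2 and 3 together imply that no learner satisfies (A6) at all the transformed members of $\mathcal P_1\cup\dots\cup\mathcal P_K$.

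## 5 Discussion

Under light tails, almost every single frequency reveals the order, so a rate at each fixed frequency is enough. Under Krein's condition, for regular densities, the evidence for a higher order can lie beyond any given band. Improving the rate in (A6) to $n^{-1+\delta}$ does not compensate for this.

The lower bound is a worst-case statement. Its transition densities are continuous but oscillate at arbitrarily fine scales, and it says nothing against parametric heavy-tailed models. We also do not classify individual irregular state distributions, such as those whose support has large gaps. That question appears to be related to the type problem for measures (Poltoratski, 2013).

## Appendix A. Technical Proofs

We use one standard consequence of exponential mixing. If $\psi$ is a bounded function of at most $K+Q+2$ consecutive observations, its average $\bar\psi$ over all windows in either half of the data satisfies
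$$
\mathrm E|\bar\psi-\mathrm E\psi|^2\le C\sup|\psi|^2/n,\tag{4}
$$
where $C$ does not depend on $\psi$ or $n$. Indeed, the covariances are geometrically summable, and the number of windows is at least a constant multiple of $n$.

### A.1 Proof of Lemma 1

If $k\ge k_0$, the law of $S_{m+1}$ given $X_0^m$ depends only on $X_{q+1}^m$. Conditioning first on $X_0^m$ gives $\Gamma^{(k,q)}\equiv0$. Continuity follows from dominated convergence.

Now let $k<k_0$, $m=k_0-1$ and $q=m-k$, and suppose that $\Gamma^{(k,q)}\equiv0$. Use regular conditional laws and a countable dense set of frequencies. Almost surely, the law of $(S_{m+1},X_0)$ given $X_1^m$ is then a product whose first factor depends only on $X_{q+1}^m$. Thus the law of $S_{m+1}$ given $X_0^m$ depends only on the last $k$ entries. Since $X_0^m$ has length $k_0$, (A1) holds with $k$ in place of $k_0$. This contradicts minimality. ∎

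### A.2 Proof of Theorem 2

We use the following theorem of Beurling (1961); see Koosis (1988, Chapter VII).

> Let $\sigma$ be a finite complex measure on $\mathbb R$ such that $\int_1^\infty r^{-2}\log\{1/|\sigma|((r,\infty))\}\,dr=\infty$. If its Fourier transform vanishes on a set of positive Lebesgue measure, then $\sigma=0$.

By reflection, the same holds with the left tail. Write
$$
\Delta_k(z;\omega)=g_k(z;\mu,\nu)-g_k(z;\mu,0)g_k(z;0,\nu).
$$

*Step 1. If $k=k_0-1\ge1$, then $\Gamma^{(k,0)}>0$ almost everywhere.*

Put $Z=X_1^k$ and $d=2p+1$. Let $\kappa_Z$ be the conditional law of $(S_{k+1},X_0)$ given $Z$. Let $\kappa'_Z$ be the product of the conditional laws of $S_{k+1}$ and $X_0$. The Fourier transform of $\kappa_Z-\kappa_Z'$ is $\Delta_k(Z;\cdot)$.

By Lemma 1, there are a frequency $\omega_0$ and a Borel set $D$ with $\mathrm E[1_D(Z)\Delta_k(Z;\omega_0)]\ne0$. Hence
$$
\sigma=\mathrm E[1_D(Z)(\kappa_Z-\kappa_Z')]
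$$
is a nonzero signed measure on $\mathbb R^d$. Its Fourier transform $\tilde\sigma$ vanishes wherever $\Gamma^{(k,0)}$ does. Each one-dimensional marginal of $|\sigma|$ is at most twice the law of a coordinate of $X_t$.

Suppose that $\tilde\sigma$ vanishes on $\mathbb R^{s-1}\times H$, where $H\subset\mathbb R^{d-s+1}$ has positive measure. By Fubini's theorem, there is a set $H'$ of points $(\omega_{s+1},\dots,\omega_d)$, of positive measure, over which the sections of $H$ have positive measure. For $s=d$, take $H'$ to be the single point $\mathbb R^0$.

Fix a point of $H'$ and any $\omega_1,\dots,\omega_{s-1}$. As a function of $\omega_s$, $\tilde\sigma$ is the transform of a complex measure whose variation is dominated by the $s$th marginal of $|\sigma|$. By (B) and Beurling's theorem, this function is identically zero. So $\tilde\sigma$ vanishes on $\mathbb R^s\times H'$.

If $\Gamma^{(k,0)}$ vanished on a set of positive measure, this argument for $s=1,\dots,d$ would give $\sigma=0$, a contradiction.

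*Step 2. Convergence of the ratios.*

Fix $\omega$, and let $\hat\Delta_k$ be the plug-in estimate of $\Delta_k$. All factors have modulus at most one. Given the training data, the average of $|\hat\Delta_k-\Delta_k|^2$ over the remaining windows therefore has expectation at most
$$
3\{e_n(\mu,\nu)+e_n(\mu,0)+e_n(0,\nu)\}.
$$
By (A6) and the conditional Markov inequality, this average is $o_p(c_n)$.

For $k\ge k_0$ we have $\Delta_k=0$ almost surely, so $\Gamma_n^{(k)}(\omega)=o_p(c_n)$. For $k=k_0-1\ge1$, the triangle inequality and (4) give $\Gamma_n^{(k)}(\omega)\to\Gamma^{(k,0)}(\omega)$ in probability.

By Step 1 and the convention $\Gamma_n^{(0)}=1$, for almost every $\omega$ the ratio in (1) tends to $0$ at $k=k_0$ and to $1$ at each $k>k_0$. Integrating over $\omega$ proves the theorem. ∎

For Remark 6, repeat Step 2 with every average also integrated against $\gamma$. Step 1 is not needed, because Lemma 1 gives $\int\Gamma^{(k_0-1,0)}d\gamma>0$ when $k_0\ge2$.

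### A.3 Proof of Theorem 3

Let $F$ denote both the law with density $f$ and its distribution function. For bounded $u$, put
$$
\tilde u(\mu)=\int e^{i\mu x}u(x)f(x)\,dx .
$$
Let $\partial=f^{-1}\,d/dx$ and $\|u\|_r=\max_{0\le s\le r}\sup|\partial^su|$. Let $\mathcal A$ be the set of smooth real functions $u$ such that $\partial^su\to0$ at $\pm\infty$ for every $s\ge0$. If $u\in\mathcal A$, then $u\circ F^{-1}$ extends to a smooth function on the circle $\mathbb R/\mathbb Z$, with $C^r$ norm $\|u\|_r$.

#### Step 1. Functions with a gap in their spectrum

**Lemma 7.** *For every $\lambda>0$, there is a nonzero $a\in\mathcal A$ that vanishes on $[-1,1]$ and satisfies $\tilde a(\mu)=0$ for $|\mu|\le\lambda$.*

*Proof.* For $r\ge0$, put
$$
v(r)=\log(2+r)+\max_{|x|\le r+2}|\log f(x)|.
$$
This function is nondecreasing. By (2) and the monotone tails, $\int_0^\infty v(r)(1+r^2)^{-1}dr<\infty$. Choose $r_s\uparrow\infty$ so that the part of this integral beyond $r_s$ is at most $2^{-s}$, and put $W(r)=v(r)\,\#\{s\ge1:r_s\le r\}$. Then $W$ is nondecreasing, $W/v\to\infty$, and $\int_0^\infty W(r)(1+r^2)^{-1}dr\le1$.

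Let $H$ be the zero-free analytic function on the upper half-plane with $H(i)>0$ and
$$
\log|H(x+iy)|=-\frac1\pi\int\frac{y\,W(|t|)}{(x-t)^2+y^2}\,dt .
$$
Evenness of the weight gives $H(-\bar z)=\overline{H(z)}$. At least half of the Poisson mass lies in $\{|t|\ge|x|\}$, so $|H(z)|\le e^{-W(|\operatorname{Re}z|)/2}$.

Using the principal branch, define
$$
\Phi(z)=e^{i\lambda z}\exp\{-(-iz)^{-1/2}\}\,H(z+i),\qquad\operatorname{Im}z\ge0,
$$
with $\Phi(0)=0$. Since $\operatorname{Re}(-iz)^{-1/2}\ge(2|z|)^{-1/2}$, this function is continuous on the closed half-plane and analytic inside it. Moreover,
$$
|\Phi(z)|\le e^{-\lambda\operatorname{Im}z}\,e^{-W(|\operatorname{Re}z|)/2}.\tag{5}
$$
On the real line, $G=\operatorname{Re}\Phi$ is even. It is not identically zero. Otherwise the bounded harmonic function $\operatorname{Re}\Phi$ would vanish, so $\Phi$ would equal the constant $\Phi(0)=0$, whereas $\Phi(i)\ne0$.

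Set $a(x)=0$ for $|x|\le1$, and
$$
a(x)=\frac{|x|\,G(y)}{y\,f(x)},\qquad y=\sqrt{x^2-1},\quad|x|>1 .
$$

We check that $a\in\mathcal A$. As $y\to0$, each derivative of $G$ is $O(y^d)$ for every $d$. Derivatives of $y$ and $1/y$ with respect to $x$ grow only polynomially in $1/y$. Hence $a$ is smooth across $\pm1$.

As $y\to\infty$, Cauchy's estimates for $H$ on the disc of radius $1/2$ about $y+i$ give $G^{(r)}(y)=O(e^{-W(y-1/2)/2})$ for every $r$. Since $e^{-v(y-1/2)}\le f(x)$ and $W/v\to\infty$, this is $O(f(x)^d)$ for every $d$. For $|x|\ge2$, each $\partial^sa$ is a finite sum of products of a derivative of $G$, a bounded function and a power of $1/f$. It therefore tends to zero.

Finally, $E_\mu(z)=\cos(\mu\sqrt{z^2+1})$ is entire and real on $\mathbb R$. Because $af$ and $G$ are even, a change of variables gives
$$
\tilde a(\mu)=2\int_0^\infty E_\mu(y)G(y)\,dy=\operatorname{Re}\int_{\mathbb R}E_\mu(y)\Phi(y)\,dy .
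$$
We have
$$
2\big(\operatorname{Im}\sqrt{z^2+1}\big)^2=|z^2+1|-\operatorname{Re}(z^2+1)\le|z|^2-\operatorname{Re}z^2=2(\operatorname{Im}z)^2,
$$
so $|E_\mu(z)|\le e^{|\mu|\operatorname{Im}z}$ on the upper half-plane. The factor $e^{-W(|x|)/2}$ in (5) is integrable and tends to zero at infinity. We may therefore move the line of integration to $\operatorname{Im}z=h$, where the integral is $O(e^{-(\lambda-|\mu|)h})$. Letting $h\to\infty$ gives $\tilde a(\mu)=0$ for $|\mu|<\lambda$. The endpoints follow by continuity. ∎

#### Step 2. The processes

Choose pairwise disjoint open intervals $I_{j,s}\subset(-1,1)$, for $j\ge1$ and $1\le s<K$. Put $I_\infty=\{|x|>1\}$. We call the index $j$ a *slot*. For each slot, fix the following objects:

- a function $a_j$ from Lemma 7 with $\lambda=j$, scaled so that $\sup|a_j|\le\varepsilon/j$;
- a real function $b_j\in C_c^\infty(0,1)$ whose $j$th derivative satisfies $\int(b_j^{(j)})^2=1$;
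- nonzero real functions $\chi_{j,s}\in C_c^\infty(I_{j,s})$ with $\sup|\chi_{j,s}|\cdot\sup|b_j^{(j)}|\le\varepsilon/(4j)$.

A *carrier* for slot $j$ is a function
$$
\eta(y)=\sum_{\alpha\in\mathbb Z}\xi_\alpha\,b_j(y-\alpha-U_\alpha),\qquad\xi_\alpha\in\{-1,1\},\quad U_\alpha\in[0,1].
$$
Only the indices $\alpha\in(y-2,y)$, of which there are at most two, affect $\eta$ and its derivatives at $y$. Given an integer $M\ge1$ and carriers $\eta_1,\dots,\eta_{K-1}$, define
$$
h_s(x)=\frac1{M^jf(x)}\,\frac{d^j}{dx^j}\big[\chi_{j,s}(x)f(x)\eta_s(Mx)\big].
$$
This function belongs to $C_c^\infty(I_{j,s})$. Leibniz's rule and integration by parts give
$$
|h_s(x)-\chi_{j,s}(x)\eta_s^{(j)}(Mx)|\le\frac{C_j}M,\qquad\|h_s\|_{j-1}\le C_jM^{j-1},\qquad|\tilde h_s(\mu)|\le\frac{C_j|\mu|^j}{M^j},\tag{6}
$$
where $C_j$ does not depend on $M$ or on the carriers. Hence there is $M_j$ such that, for all $M\ge M_j$, all carriers and all $s,s'$,
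$$
\sup|h_s|\le\frac\varepsilon j,\qquad\sup_{|\mu|\le j}|\tilde h_s(\mu)|\cdot\max\{\|a_j\|_{j-1},\|h_{s'}\|_{j-1}\}\le2^{-j}.\tag{7}
$$

A *word* of span $\ell=\ell(u)$ is a tuple of functions $u=(u_0,\dots,u_\ell)$. Placed at times $t,\dots,t+\ell$, it takes the value $u(x_t^{t+\ell})=\prod_{s=0}^\ell u_s(x_{t+s})$. Slot $j$ has three kinds of option.

- The *empty* option contains no words.
- A *direct* option of length $\ell\in\{2,\dots,K\}$ contains the single word $(a_j,\chi_{j,1}^2,\dots,\chi_{j,\ell-1}^2,a_j)$, of span $\ell$.
- A *relay* option of length $\ell\in\{2,\dots,K\}$ contains the $\ell$ words $(a_j,h_1),(h_1,h_2),\dots,(h_{\ell-1},a_j)$, each of span one. Here $M\ge M_j$ and the carriers are arbitrary.

A *configuration* $\theta$ chooses one option in every slot. Sums and products over $u$ below run over its words. Each word of slot $j$ is bounded by $\varepsilon/j$. Its first and last functions have $F$-mean zero, by Lemma 7 and (6).

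The consecutive pairs of functions in a nonempty option vanish outside the respective rectangles
$$
I_\infty\times I_{j,1},\quad I_{j,1}\times I_{j,2},\quad\dots,\quad I_{j,\ell-1}\times I_\infty.\tag{8}
$$
All the rectangles used by one configuration are disjoint. This gives the following exclusion property.

**(E)** If two placed words share two consecutive times and both have nonzero values, they are the same word in the same position.

Define $\pi_1=1$ and
$$
\pi_T(x_1^T)=\prod_u\prod_{t=1}^{T-\ell(u)}\{1+u(x_t^{t+\ell(u)})\}.\tag{9}
$$
By (E), only finitely many factors differ from one, and
$$
\frac{\pi_T(x_1^T)}{\pi_{T-1}(x_1^{T-1})}=1+\sum_{\ell(u)<T}u(x_{T-\ell(u)}^T),\tag{10}
$$
where at most one summand is nonzero. This ratio lies in $[1-\varepsilon,1+\varepsilon]$ and integrates to one against $F(dx_T)$. The same argument applies to integration over $x_1$. Thus the $\pi_T$ are the densities, relative to $F^{\otimes T}$, of a stationary process $P_\theta$ with marginal $F$.

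Let $k(\theta)$ be the greatest length of a direct option in $\theta$, or $1$ if there is none. Define
$$
\mathcal P_k=\{P_\theta:k(\theta)=k\}.
$$

By (10), $P_\theta$ is a homogeneous Markov chain of order at most $k=k(\theta)$. Its transition density is continuous, since the slots beyond $J$ contribute at most $\varepsilon/J$ to (10). The chain of $k$-tuples has a $k$-step kernel that dominates $(1-\varepsilon)^kF^{\otimes k}$, so it is uniformly geometrically ergodic. This proves part 1, except for the claim that the order is exactly $k$.

#### Step 3. The conditional characteristic functions

By (9) and (E), the conditional density of $(x_0,x_{m+1})$ given $z=x_1^m$, relative to $F\otimes F$, is
$$
\Big\{1+\sum_{\ell(u)\le m}u(x_0^{\ell(u)})\Big\}\Big\{1+\sum_{\ell(u)\le m}u(x_{m+1-\ell(u)}^{m+1})\Big\}+\sum_{\ell(u)=m+1}u(x_0^{m+1}).
$$
Let $\varphi$ be the characteristic function of $F$, and abbreviate $\ell=\ell(u)$. Integration gives
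$$
g_m(z;0,\nu)=\varphi(\nu)+\sum_{\ell(u)\le m}\tilde u_0(\nu)\prod_{s=1}^{\ell}u_s(x_s),\tag{11}
$$
$$
g_m(z;\mu,0)=\varphi(\mu)+\sum_{\ell(u)\le m}\tilde u_\ell(\mu)\prod_{s=0}^{\ell-1}u_s(x_{m+1-\ell+s}),\tag{12}
$$
$$
g_m(z;\mu,\nu)=g_m(z;\mu,0)\,g_m(z;0,\nu)+\sum_{\ell(u)=m+1}\tilde u_0(\nu)\tilde u_{m+1}(\mu)\prod_{s=1}^mu_s(x_s).\tag{13}
$$

Suppose that slot $j$ is direct of length $k=k(\theta)\ge2$, and take $m=k-1$. On $I_{j,1}\times\dots\times I_{j,m}$, the sum in (13) equals $\tilde a_j(\nu)\tilde a_j(\mu)\prod_s\chi_{j,s}^2(x_s)$. Since $a_j\ne0$, we obtain $\Gamma^{(k-1,0)}\not\equiv0$. By Lemma 1, the order is exactly $k$. This completes part 1.

Next fix $r$ and $L$, and let $|\mu|,|\nu|\le L$. Consider a slot $j>\max(r,L)$. A direct option there contributes nothing to (11)–(13), because $\tilde a_j(\mu)=\tilde a_j(\nu)=0$. A relay option contributes nothing to the sum in (13), because its words have span one.

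To each of (11) and (12), a relay option contributes at most $K$ terms. Each nonzero term is $\tilde h_s(\nu)$ or $\tilde h_s(\mu)$ times a single function $a_j$ or $h_{s'}$. By (7), its norm $\|\cdot\|_r$ is at most $2^{-j}$.

The finitely many remaining slots contribute products of functions in $\mathcal A$, with coefficients bounded by one. Consequently, in the coordinates $(F(x_1),\dots,F(x_m))$, the function $g_m(\cdot\,;\omega)$ is $C^r$ on the torus $(\mathbb R/\mathbb Z)^m$. Its $C^r$ norm is bounded uniformly over $|\mu|,|\nu|\le L$. Since $r$ is arbitrary and $f$ has bounded derivatives, the chain rule gives part 2.

#### Step 4. The learner

Fix $m\le K+Q$ and $\omega$. Put $Y=\exp(i\mu S_{m+1}+i\nu S_0)$ and $Z=S_1^m$.

Let $\psi(z)$ list the real orthonormal trigonometric basis in the coordinates $(F(x_1),\dots,F(x_m))$, up to degree $n^{\delta/(2m)}$ in each coordinate. It has $d=O(n^{\delta/2})$ entries, which are uniformly bounded. The learner regresses $Y$ on $\psi(Z)$ by least squares over the training windows and projects the fit onto the unit disc. It returns zero if the empirical Gram matrix $\hat\Sigma$ is singular.

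By (10), the eigenvalues of $\Sigma=\mathrm E\,\psi(Z)\psi(Z)^\top$ lie in $[(1-\varepsilon)^m,(1+\varepsilon)^m]$. Let $g^*=c^\top\psi$ be the projection of $g_m$ onto the span of $\psi$ in $L^2(P_m)$. By Step 3, the Fourier coefficients of $g_m$ decay faster than every power, so $\mathrm E|g_m-g^*|^2=O(n^{-1})$. Also $|c|=O(1)$, and hence $\sup|g^*|=O(\sqrt d)$.

Let $\zeta$ be the training average of $\psi(Z)\{Y-g^*(Z)\}$. It has mean zero, and (4) gives
$$
\mathrm E|\zeta|^2=O(d^2/n),\qquad\mathrm E\|\hat\Sigma-\Sigma\|_{\mathrm{Frob}}^2=O(d^2/n)=o(1).
$$
With probability tending to one, $\hat\Sigma^{-1}$ therefore exists and is bounded by a constant. On that event, the least squares coefficient satisfies $\hat c-c=\hat\Sigma^{-1}\zeta$. The squared error is thus $O_p(d^2/n)=O_p(n^{-1+\delta})$, which proves part 3.

#### Step 5. Relays imitate direct options

**Lemma 8.** *Fix $(N,T)$ and a measurable function $\phi$ of the data with values in $[0,1]$.*

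*(i) Give the options of each slot the discrete topology. Then $\theta\mapsto\mathrm E_\theta\phi$ is continuous in the product topology.*

*(ii) Suppose that slot $j$ of $\theta$ is direct. Then $\mathrm E_\theta\phi\ge\inf_{\theta'}\mathrm E_{\theta'}\phi$, where $\theta'$ ranges over the configurations obtained by replacing that option with a relay.*

*Proof.* (i) Suppose that two configurations agree in the first $J$ slots. Their sample densities coincide unless some observation lies in $B_J=\bigcup_{j>J}\bigcup_sI_{j,s}$. Under either law, this event has probability at most $nF(B_J)$, which tends to zero as $J\to\infty$.

(ii) Let $\ell$ be the length of the direct option. Replace it by a relay of length $\ell$ with parameter $M$ and random carriers. Take all the $\xi_\alpha$ to be fair signs and all the $U_\alpha$ to be uniform, independently within and across carriers. We show that the averaged sample density converges almost everywhere to that of $P_\theta$ as $M\to\infty$. All these densities are bounded by $(1+\varepsilon)^n$, so dominated convergence then proves (ii).

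Fix a sample whose $n$ entries are distinct. For each entry $x\in I_{j,s}$ with $s<\ell$, consider the random variable $h_s(x)$. Once $M$ times the least distance between entries exceeds two, these variables are independent. They have mean zero. Moreover,
$$
\mathrm E\,\eta_s^{(j)}(y)^2=\sum_\alpha\int_0^1b_j^{(j)}(y-\alpha-t)^2\,dt=1,
$$
so (6) gives $\mathrm E\,h_s(x)^2\to\chi_{j,s}^2(x)$.

The factors of (9) from the other slots are not random. To treat slot $j$, call a pair of consecutive times in a trajectory an *edge*. Say that an edge has *type* $s$ if its two observations lie in the $s$th rectangle of (8). Expanding the relay factors gives a sum, over all sets $\mathcal E$ of typed edges, of the product of the corresponding words.

If an observation in some $I_{j,s}$ is an endpoint of exactly one edge of $\mathcal E$, this product has mean zero. In every other case, an edge of type $s<\ell$ in $\mathcal E$ is followed in $\mathcal E$ by an edge of type $s+1$. Likewise, an edge of type $s>1$ is preceded by one of type $s-1$. So $\mathcal E$ is a union of *runs*, each consisting of $\ell$ consecutive edges of types $1,\dots,\ell$.

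Distinct runs share no edge and no interior time. The mean of the product over a union of runs therefore converges to the product, over those runs, of
$$
a_j(x_t)\,\chi_{j,1}^2(x_{t+1})\cdots\chi_{j,\ell-1}^2(x_{t+\ell-1})\,a_j(x_{t+\ell}).
$$
This is the value of the direct word, which vanishes at every position that is not a run. Summing over all sets of runs gives exactly the factors of the direct option in (9). ∎

#### Step 6. The bound for all estimators

Fix an estimator, and let $\beta_k$ be the $k$th summand in (3). Fix $\tau>0$. Lemma 8 applies to the conditional probability of $\{\hat k=k\}$ given the data, so randomization is covered.

A *prefix* is a choice of options in finitely many initial slots. We construct prefixes $\rho_1,\dots,\rho_K$, each extending the previous one, and integers $n_1,\dots,n_K$. The prefix $\rho_k$ will contain no direct option of length greater than $k$. It will also satisfy
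$$
P_\theta(\hat k=k)\ge\beta_k-\tau\quad\text{for all }n\ge n_k\tag{14}
$$
whenever $\theta$ extends $\rho_k$ and has finitely many direct options.

Start from the empty prefix $\rho_0$, and suppose that $\rho_{k-1}$ has been constructed. If $k\ge2$, append a direct option of length $k$. Let $\Theta_k$ be the set of configurations that extend the resulting prefix using only empty and relay options. As a countable product of discrete spaces, $\Theta_k$ is completely metrizable. All of its processes lie in $\mathcal P_k$.

By the definition of $\beta_k$, the countably many sets
$$
\{\theta\in\Theta_k:\ P_\theta(\hat k=k)\ge\beta_k-\tau\text{ for all }n\ge n'\},\qquad n'\ge1,
$$
cover $\Theta_k$. They are closed by Lemma 8(i). By Baire's theorem, one of them has an interior point. Thus there are a longer prefix $\rho_k$ and an integer $n_k$ such that (14) holds for all extensions of $\rho_k$ with no further direct option.

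Now induct on the number of direct options after $\rho_k$. Replacing one of them by a relay lowers this number by one. Lemma 8(ii), applied at each $n\ge n_k$, therefore extends (14) to any finite number of them. This completes the construction.

Finally, let $\theta$ consist of $\rho_K$ followed by empty options. It satisfies (14) for every $k$. For $n\ge\max_kn_k$, we obtain
$$
1\ge\sum_{k=1}^KP_\theta(\hat k=k)\ge\sum_{k=1}^K\beta_k-K\tau .
$$
Since $\tau$ is arbitrary, (3) follows. ∎

### A.4 Proof of Theorem 5

*Part 1.* If (2) holds, Theorem 3 shows that both (b) and (c) fail. It remains to prove that (a) implies (b) and that (b) implies (c).

Assume (a). Since $f$ is bounded above and locally bounded away from zero, the integral diverges on one tail, say the right one. For sufficiently small $b\in(0,1)$, Hölder's inequality gives
$$
\int f^{1-b}\le\Big\{\int(1+|x|)^af\Big\}^{1-b}\Big\{\int(1+|x|)^{-a(1-b)/b}\Big\}^{b}<\infty .
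$$
By monotonicity, $\Pr(S_t>r)\le f(r)^b\int f^{1-b}$ for large $r$. So the state satisfies (B), and so does a bounded action. Theorem 2 gives (b).

To deduce (c), it suffices to find one learner that satisfies (A6) at every process named there. Fix $m$ and $\omega$. Put $Z=X_1^m\in\mathbb R^{2m}$, $Y=\exp(i\mu S_{m+1}+i\nu^\top X_0)$ and $\kappa=1/(16m)$.

Partition $[-n^\kappa,n^\kappa]^{2m}$ into $O(n^{1/4})$ cubes of side at most $n^{-\kappa}$, and treat the complement as one further cell. On a cell $D$, let $\hat g_D$ be the training mean of $Y$, or zero if the cell is empty. Let $\bar g_D=\mathrm E[Y\mid Z\in D]$.

The mean squared error of replacing $g_m$ by the cell means $\bar g_D$ is $O(n^{-2\kappa}+n^{-a\kappa})$. This follows from the Lipschitz property, the moment condition and the boundedness of the action.

Put $p_D=\Pr(Z\in D)$ and $y_D=\mathrm E[Y1_D(Z)]$, with training averages $\hat p_D$ and $\hat y_D$. Then
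$$
p_D(\hat g_D-\bar g_D)=(p_D-\hat p_D)\hat g_D+(\hat y_D-y_D).
$$
Since $|\hat g_D|\le1$ and $|\bar g_D|\le1$, it follows that
$$
\sum_Dp_D|\hat g_D-\bar g_D|^2\le2\sum_D\big(|\hat p_D-p_D|+|\hat y_D-y_D|\big).
$$
By (4), the right side has expectation $O(n^{-1/4})$. Hence (A6) holds, and (b) implies (c).

*Part 2.* If the integral diverges, (B) holds throughout the class and Theorem 2 applies.

Suppose that it converges. Put $f_0(x)=e^{-w(|x|+1)}/(1+x^2)$. Let $f$ be the normalized convolution of $f_0$ with a smooth probability density supported in $[-1,1]$. Then $f$ is regular. For a constant $C>0$ and all $|x|\ge1$,
$$
Cf_0(|x|+1)\le f(x)\le Cf_0(|x|-1).
$$
The lower bound gives (2). The upper bound gives $\int_{|x|>r}f=O(e^{-w(r)})$. The processes of Theorem 3, padded with zero coordinates if $p>1$, therefore belong to the class. By parts 3 and 4 of that theorem, the class is not determinable under (A6). ∎
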